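\documentclass[11pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{The order--disorder transition in the Sepp\"al\"ainen-Johansson model with exchangeable weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We consider the Sepp\"al\"ainen-Johansson model of first-passage percolation with dependent $0$--$1$ weights, sampled from a kernel through random row and column labels. Assuming that the density of zeros in columns and the density of ones in rows are bounded below, we find the limit law of the passage time at the boundary of the ordered phase. Outside one explicit family of kernels, the passage time is of order one, its law is described by the largest eigenvalues of GUE minors plus an independent Gaussian shift, and the limit shape leaves zero quadratically. The shift vanishes if and only if the weights are i.i.d. For the exceptional kernels the limit shape has a corner and the fluctuations are of order $\sqrt n$.
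\end{abstract}

\section{Introduction} \label{sec:intro}

The Sepp\"al\"ainen-Johansson (SJ) model \cite{Sep,Jo} is built from a random array $(B_{i,j})_{i,j\in\Z}$ of zeros and ones. A path in $\Z^2$ may take two kinds of steps.
\begin{itemize}
\item A step up, from $(i,j)$ to $(i,j+1)$, is free.
\item A step right, from $(i-1,j)$ to $(i,j)$, costs $B_{i,j}$.
\end{itemize}
The first passage time is the least cost of a path from $(0,0)$ to $(m,n)$:
$$F(m,n)=\min_{0\le j_1\le\cdots\le j_m\le n}\ \sum_{i=1}^m B_{i,j_i}.$$

Suppose first that the weights are independent fair bits. Sepp\"al\"ainen \cite{Sep} proved that $F(\lfloor\rho n\rfloor,n)/n\to\frac12(\sqrt\rho-1)_+^2$. So there is an ordered phase $\rho<1$ and a disordered phase $\rho>1$. In the latter, Johansson \cite{Jo} found Tracy-Widom fluctuations. At $\rho=1$ the passage time converges in law without any scaling. Gravner, Tracy and Widom \cite{GTW1} expressed the limit by finite determinants, for every Bernoulli parameter. Rahman \cite{Rah} obtained determinantal formulas for the whole transition window and showed that
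\begin{equation} \label{eqn:iid}
\lim_n\,\PP\big(F(n+\lfloor t\sqrt{2n}\rfloor,n)\ge a\big)=\PP(\lambda_a\le t),
\end{equation}
along with the corresponding joint laws. Here $\lambda_a$ is the largest eigenvalue of the top-left $a\times a$ corner of an infinite GUE matrix with entries of variance one. Ransford, Vet\H{o} and Vir\'ag \cite{RVV} let both endpoints vary and proved convergence to the Brownian web landscape, a version of the Brownian web distance of \cite{VV}.

All of these results rely on independence. In this article we determine what becomes of \eqref{eqn:iid} when independence is weakened to exchangeability. Let $X_i,Y_j,U_{i,j}$, for $i,j\in\Z$, be independent and uniform on $[0,1]$. We call $X_i$ the label of column $i$ and $Y_j$ the label of row $j$. Given a Borel function $W:[0,1]^2\to[0,1]$, set
\begin{equation} \label{eqn:model}
B_{i,j}=\1_{\{U_{i,j}>W(X_i,Y_j)\}}.
\end{equation}
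By the Aldous-Hoover theorem \cite{Ald}, this describes every $0$--$1$ array whose law is invariant under permutations of rows and of columns, and in which subarrays sharing no row and no column are independent. The weights are i.i.d.~exactly when $W$ is a.e.~constant. Otherwise their dependence does not decay with distance.

Our standing assumption is that, for some $\kappa>0$ and all $x,y$,
\begin{equation} \label{eqn:A}
w(x):=\int_0^1W(x,y')\,dy'\ge\kappa,\qquad \bar w(y):=\int_0^1(1-W(x',y))\,dx'\ge\kappa. \tag{A}
\end{equation}
Some condition of this kind is needed, since columns of ones destroy the ordered phase and rows of zeros destroy the disordered phase. Note that \eqref{eqn:A} allows $W$ to be $\{0,1\}$-valued, in which case the labels determine all the weights.

When $W$ depends on only one variable, the model is determinantal given the labels; this is the setting of the growth model in a random environment of \cite{GTW2}. We know of no exact formulas for general $W$. A related model with dependent weights is the longest common subsequence of two random words. There Bukh and Dong \cite{BD} showed that the limit shape leaves its flat part quadratically, up to constant factors.

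Our proofs compare the level lines of $F$ with Brownian last passage percolation. For independent weights such comparisons go back to Glynn and Whitt \cite{GW}, and they were used in \cite{BS,BM} to reach the Tracy-Widom law. Martin \cite{Mar} found universal asymptotics of limit shapes near an axis. We also borrow the harmonic coordinates of random walk in a random environment \cite{Koz} and the martingale embedding method for Gaussian approximation \cite{EMZ}. The main work is to show that the level lines, which all read the same labels, neither move in parallel nor stick together. This is false for one family of kernels, which we identify.

\section{Results} \label{sec:results}

Call $W$ \emph{alternating} if there are disjoint sets $I_1,I_2$ and disjoint sets $J_1,J_2$, all of positive measure, such that almost everywhere
$$W=1\ \text{on}\ I_k\times J_k,\qquad W=0\ \text{on}\ I_k\times J_k^c\quad(k=1,2),\qquad W=1\ \text{on}\ (I_1\cup I_2)^c\times(J_1\cup J_2).$$
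In the basic example, each row and each column carries a random bit, and $B_{i,j}$ is the sum modulo $2$ of the bits of column $i$ and row $j$. Throughout, $\cN$ is a standard Normal variable independent of $(\lambda_a)_{a\geq 1}$.

\begin{theorem} \label{thm:main}
Suppose $W$ satisfies \eqref{eqn:A} and is not alternating. There are constants $\rho_c>0$, $\alpha>0$ and $\beta\ge0$ such that, for all $t_1,\dots,t_k\in\R$ and integers $a_1,\dots,a_k\ge1$,
$$\lim_n\,\PP\big(F(\lfloor\rho_cn+t_i\sqrt n\rfloor,n)\ge a_i,\ 1\le i\le k\big)=\PP\big(\alpha\lambda_{a_i}+\beta\cN\le t_i,\ 1\le i\le k\big).$$
Furthermore, $\beta=0$ if and only if $W$ is a.e.~constant.
\end{theorem}

The constants are defined in Section \ref{sec:prel}. For $W\equiv\frac12$ they are $\rho_c=1$, $\alpha=\sqrt2$ and $\beta=0$, which gives \eqref{eqn:iid}. Thus the GUE survives the loss of independence, while the precise law in \eqref{eqn:iid} characterises independence. A single probability detects this.

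\begin{corollary} \label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, let $\varphi=\arctan\sqrt{1+2\beta^2/\alpha^2}$. Then
$$\lim_n\,\PP\big(F(\lfloor\rho_cn\rfloor,n)\ge2\big)=\frac{\varphi-\sin\varphi\cos\varphi}{\pi}\ \ge\ \frac14-\frac1{2\pi},$$
with equality if and only if $W$ is a.e.~constant.
\end{corollary}

For an example, let $s=\1_{[0,1/2]}-\1_{(1/2,1]}$ and $W(x,y)=\frac12(1+r\,s(x)s(y))$ with $0\le r<1$. The weights are fair bits, and any three of them are independent. We will see that
\begin{equation} \label{eqn:example}
\rho_c=1,\qquad \beta^2=\frac{8r^4}{(1+r^2)(3-r^2)},\qquad\alpha^2=2-\beta^2.
\end{equation}
In particular, every ratio $\beta/\alpha\in[0,\infty)$ occurs.

Theorem \ref{thm:main} comes from a strong approximation of the level lines
$$h_a(m)=\min\{n\ge0:F(m,n)<a\},\qquad a\ge1.$$
Note that $F(m,n)\ge a$ if and only if $h_a(m)>n$. Given independent standard Brownian motions $b_0,b_1,\dots$, Brownian last passage percolation is defined by $L_1=b_1$ and
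\begin{equation} \label{eqn:BLPP}
L_a(t)=\max_{0\le s\le t}\,[L_{a-1}(s)+b_a(t)-b_a(s)].
\end{equation}
In Section \ref{sec:prel} we construct two non-decreasing processes with bounded stationary increments: $\Theta$, which depends only on the column labels $X$, and $\Psi$, which depends only on the row labels $Y$. In these coordinates the dependence between the weights disappears.

\begin{theorem} \label{thm:process}
Suppose $W$ satisfies \eqref{eqn:A} and is not alternating. There are constants $\sigma,c>0$ and $\tau_1\ge0$ with the following property. For every large $N$, the model can be coupled with $(b_a)_{a\ge0}$, independent of $Y$, so that with probability at least $1-\exp(-N^c)$,
$$|\Theta(m)-m-\tau_1b_0(m)|\le N^{0.499},\qquad|\Theta(m)-\Psi(h_a(m))-\sigma L_a(m)|\le N^{0.499}$$
for all $0\le m\le N$ and $1\le a\le N^{1/1000}$.
\end{theorem}

We have not optimised the exponents. Unlike \cite{RVV}, we keep the starting point fixed. Since polynomially many lines are covered, we can follow the model some way out of the transition window. Let $F_2$ be the GUE Tracy-Widom distribution function.

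\begin{corollary} \label{cor:TW}
Under the same assumptions, let $t=t_n\to\infty$ with $t\le n^{1/3000}$. Put $m=\lfloor\rho_cn+t\sqrt n\rfloor$ and $\hat t=(\Theta(m)-\Psi(n))/(\sigma\sqrt m)$. Then
$$\frac{F(m,n)-(t/2\alpha)^2}{t}\stackrel{d}{\longrightarrow}\frac{\beta}{2\alpha^2}\,\cN,\qquad\PP\left(\frac{(\hat t/2)^2-F(m,n)}{(t/2\alpha)^{2/3}}\le\xi\right)\to F_2(\xi)\quad(\xi\in\R).$$
\end{corollary}

In this range, dependence makes the fluctuations Gaussian, and a random centring restores the Tracy-Widom law.

Our last result gives the order of the transition and treats the alternating kernels. Let $\mu(\rho)=\lim_nF(\lfloor\rho n\rfloor,n)/n$ be the limit shape.

\begin{theorem} \label{thm:shape}
Suppose $W$ satisfies \eqref{eqn:A}.
\begin{enumerate}
\item[(i)] If $W$ is not alternating, then $\mu=0$ on $[0,\rho_c]$ and
$$\lim_{\eps\downarrow0}\frac{\mu(\rho_c+\eps)}{\eps^2}=\frac1{4\alpha^2}.$$
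\item[(ii)] If $W$ is alternating, there are $\rho_*,\beta_*,c_*,\eps_*>0$ such that $\mu(\rho)=c_*(\rho-\rho_*)_+$ for $0\le\rho\le\rho_*+\eps_*$ and, for every $t\in\R$,
$$n^{-1/2}F(\lfloor\rho_*n+t\sqrt n\rfloor,n)\stackrel{d}{\longrightarrow}c_*(t-\beta_*\cN)_+.$$
\end{enumerate}
\end{theorem}

\section{Preliminaries} \label{sec:prel}

We assume \eqref{eqn:A} from now on; it forces $\kappa\le\frac12$. Positive constants $c,C$ may change from line to line. We write $\PP^Y$ and $\E^Y$ for conditioning on $Y$. For the martingale inequalities and the martingale central limit theorem used below, see \cite{Bur,HH}.

Baryshnikov \cite[Theorem 0.7]{Bar} proved that $(L_a(t)/\sqrt t)_{a\ge1}$ has the law of $(\lambda_a)_{a\ge1}$ for each $t>0$. By \cite{TW}, $a^{1/6}(\lambda_a-2\sqrt a)$ converges in law to $F_2$. Together with Gaussian concentration, this gives
\begin{equation} \label{eqn:GUEtail}
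\PP(|\lambda_a-2\sqrt a|>x)\le Ce^{-cx^2},\qquad a\ge1,\ x\ge0.
\end{equation}

Let $\phi_i(j)=\min\{r\ge j:B_{i,r}=0\}$. These maps are non-decreasing, they are i.i.d.~under $\PP^Y$, and $\PP(\phi_i(j)-j\ge r)\le(1-\kappa)^r$. The \emph{walk} started from row $j$ at time $s$ is $t\mapsto\phi_{s,t}(j)$, where $\phi_{s,t}=\phi_t\circ\cdots\circ\phi_{s+1}$. It is the lowest path of cost zero. Likewise, $h_a(m)$ is the lowest position at time $m$ of a walk from the origin that may skip fewer than $a$ columns. Therefore
\begin{equation} \label{eqn:recursion}
h_a(i)=\min\{\phi_i(h_a(i-1)),\,h_{a-1}(i-1)\},\qquad h_a(0)=0,\quad h_0\equiv\infty.
\end{equation}

We need two families of Markov kernels on $[0,1]$. Under $P_y$, a particle at $x$ jumps with probability $W(x,y)$, to a point with density $\nu_y=(1-W(\cdot,y))/\bar w(y)$. Under $Q_x$, a particle at $y$ jumps with probability $1-W(x,y)$, to a point with density $W(x,\cdot)/w(x)$. Otherwise the particle stays put. The kernels act on densities by
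\begin{align*}
(VP_y)(x)&=(1-W(x,y))\,(V(x)+\psi(V,y)), & \psi(V,y)&=\frac1{\bar w(y)}\int W(x,y)V(x)\,dx,\\
(\pi Q_x)(y)&=W(x,y)\,(\pi(y)+\chi(\pi,x)), & \chi(\pi,x)&=\frac1{w(x)}\int(1-W(x,y))\pi(y)\,dy.
\end{align*}
Replacing $W(x,y)$ by $1-W(y,x)$ preserves \eqref{eqn:A} and exchanges the two families.

The walk $S_i=\phi_{0,i}(0)$ never inspects rows above its current position. So, given $X$, the labels $Y_{S_i}$ form a Markov chain with kernels $Q_{X_i}$. When this chain jumps at step $i$, the increment $S_i-S_{i-1}$ is geometric with mean $1/w(X_i)$. Otherwise the increment is zero.

\begin{lemma} \label{lem:forget}
For any probability measures $V,V'$, in total variation norm,
$$\E\,\|VP_{Y_1}\cdots P_{Y_r}-V'P_{Y_1}\cdots P_{Y_r}\|\le2(1-\kappa^5)^{\lfloor r/3\rfloor}.$$
The same holds for $Q_{X_1}\cdots Q_{X_r}$.
\end{lemma}

\begin{proof}
Run two particles with the same $Y$ and independent decisions to jump. If they jump at the same step, let them land at the same point and move together afterwards. It suffices to show that, from any positions, they merge within three steps with probability at least $\kappa^5$.

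The second particle jumps at step 1 with probability at least $\kappa$. If they have not merged, the first jumps at step 2 with conditional probability at least $\kappa$. Condition on all this and on $Y_1,Y_2$. On the event that the second particle does not jump at step 2, its position has density $f=\nu_{Y_1}(1-W(\cdot,Y_2))$, of total mass $p\le 1$. The first particle then has the independent density $\nu_{Y_2}\ge\kappa f$. So they merge at step 2 or 3 with probability at least
$$1-p+\kappa\int\Big(\int f(x)W(x,y)\,dx\Big)^2dy\ \ge\ 1-p+\kappa^3p^2\ \ge\ \kappa^3.$$
The claim for $Q$ follows by symmetry.
\end{proof}

Write $\1$ for the uniform density. By the lemma, the random densities
$$V_j=\lim_{r\to\infty}\1P_{Y_{j+r}}\cdots P_{Y_{j+1}}P_{Y_j},\qquad\pi_i=\lim_{r\to\infty}\1Q_{X_{i-r}}\cdots Q_{X_{i-1}}Q_{X_i}$$
exist almost surely in $L^1$. They satisfy $V_j=V_{j+1}P_{Y_j}$ and $\pi_i=\pi_{i-1}Q_{X_i}$. Define
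$$\psi_j=\psi(V_{j+1},Y_j)\in[0,1/\kappa],\qquad\Psi(n)=\sum_{0\le j<n}\psi_j,\qquad\rho_c=\E\psi_0\ge\kappa.$$
The lemma also provides a function $\psi_j^{(r)}$ of $Y_j,\dots,Y_{j+r}$ such that
\begin{equation} \label{eqn:local}
\E|\psi_j-\psi_j^{(r)}|\le Ce^{-cr}.
\end{equation}
Iterating the relation $V_j=(1-W(\cdot,Y_j))(\psi_j+V_{j+1})$ gives $V_j(x)=\sum_{r\ge j}\psi_r\prod_{l=j}^r(1-W(x,Y_l))$; the remainder after $r$ iterations has mean integral at most $(1-\kappa)^r$. At $x=X_i$, the product equals $\PP(\phi_i(j)>r\mid X,Y)$. Hence
\begin{equation} \label{eqn:harmonic}
\E[\Psi(\phi_i(j))-\Psi(j)\mid X,Y]=V_j(X_i),\qquad\E^Y[\Psi(\phi_i(j))-\Psi(j)]=1.
\end{equation}
So $\Psi$ is a harmonic coordinate for the walks.

Let $\bar V=\E V_0$, $\bar\pi=\E\pi_0$ and $\bar\psi(y)=\psi(\bar V,y)$. Averaging $V_0=V_1P_{Y_0}$ gives the first identity below, and the second is the definition of $\bar\psi$:
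\begin{equation} \label{eqn:linear}
w(x)\bar V(x)=\int(1-W(x,y))\bar\psi(y)\,dy,\qquad\bar w(y)\bar\psi(y)=\int W(x,y)\bar V(x)\,dx.
\end{equation}
Thus $\bar V$ is bounded, and $\bar\psi/\rho_c$ is an invariant density of $\bar Q=\int Q_x\,dx$. So is $\bar\pi$, and by Lemma \ref{lem:forget} there is only one. Therefore
\begin{equation} \label{eqn:dual}
\bar\pi=\bar\psi/\rho_c,\qquad\chi(\bar\pi,\cdot)=\bar V/\rho_c.
\end{equation}

Next, define
$$v(x,y)=(1-W(x,y))(\bar V(x)+\bar\psi(y)),\qquad\vartheta_i=\int v(X_i,y)\pi_{i-1}(y)\,dy,\qquad\Theta(m)=\sum_{i=1}^m\vartheta_i.$$
The function $v$ is bounded and $\int v(x,y)\,dx=1$. By \eqref{eqn:harmonic}, $v(x,y)$ is the mean of $\Psi(\phi_1(0))$ given $X_1=x$ and $Y_0=y$. Let $\cF_i$ be generated by $Y$ and by $(X_l,U_{l,\cdot})_{l\le i}$. Both $\vartheta_i-1$ and
$$\eta_i(j)=\vartheta_i-\Psi(\phi_i(j))+\Psi(j)$$
are $\cF_i$-measurable and centred given $\cF_{i-1}$.

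Let $\PP^*$ have density $\pi_0(Y_0)$ with respect to $\PP$. Under $\PP^*$ and given $X$, the label $Y_{S_i}$ has density $\pi_i$. Consequently,
\begin{equation} \label{eqn:star}
\E^*[\eta_1(0)\mid X]=0,\qquad\E^*[\Psi(S_m)\mid X]=\Theta(m),\qquad\E^*[S_m\mid X]=\sum_{i=1}^m\chi(\pi_{i-1},X_i).
\end{equation}

Finally, we apply the usual martingale approximation to $\Psi$. Let $\bar P=\int P_y\,dy$ and $f(x)=\int W(x,y)\bar w(y)^{-1}dy$, so that $\int\bar Vf=\rho_c$. By Lemma \ref{lem:forget}, $g=\sum_{r\ge0}(\bar P^rf-\rho_c)$ is bounded, and it solves $g-\bar Pg=f-\rho_c$. The variables $d_j=\psi_j-\rho_c+\int(V_j-V_{j+1})g$ are bounded, stationary, ergodic and centred given $(Y_l)_{l>j}$. Moreover,
\begin{equation} \label{eqn:Psi}
\Big|\Psi(n)-\rho_cn-\sum_{0\le j<n}d_j\Big|\le C.
\end{equation}
The remaining constants in our results are given by
$$\sigma^2=\E^*\eta_1(0)^2,\quad\tau_1^2=\E(\vartheta_1-1)^2,\quad\tau_2^2=\E d_0^2,\qquad\alpha^2=\rho_c\sigma^2,\quad\beta^2=\rho_c\tau_1^2+\tau_2^2.$$
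By the martingale central limit theorem, $(\Psi(n)-\rho_cn)/\sqrt n$ converges in law to $\tau_2\cN$.

\section{Proof of Theorem \ref{thm:main}} \label{sec:mainproof}

We first determine when the constants can vanish.

\begin{lemma} \label{lem:sigma}
If $\sigma=0$, then $W$ is alternating.
\end{lemma}

\begin{proof}
All statements about sets are up to null sets. Let $I=\{\bar V>0\}$ and $J=\{\bar\psi>0\}=\{\bar\pi>0\}$. By \eqref{eqn:linear},
\begin{equation} \label{eqn:core}
W=1\ \text{on}\ I^c\times J,\qquad W=0\ \text{on}\ I\times J^c.
\end{equation}
Let $\Lambda_{x,y}$ be the law of $\Psi(\phi_1(0))$ given $X_1=x$ and $Y_0=y$. It has mean $v(x,y)$ and gives mass at least $W(x,y)$ to $0$. Since $\sigma=0$, almost surely $\Lambda_{X_1,y}=\delta_{\vartheta_1}$ for $\pi_0$-a.e.~$y$. As $X_1$ is independent of $\pi_0$, we obtain:
\begin{enumerate}
\item[(a)] $\Lambda_{x,y}=\delta_{v(x,y)}$ for a.e.~$(x,y)\in[0,1]\times J$;
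\item[(b)] $v(\cdot,y)=v(\cdot,y')$ for a.e.~$(y,y')$ such that $\E[\pi_0(y)\pi_0(y')]>0$.
\end{enumerate}
By (a), $Wv=0$ on $[0,1]\times J$. The formula for $v$ then shows that, on this set, $W\in\{0,1\}$ and $v$ vanishes exactly where $W=1$.

For $y\in J$, the set $O(y)=\{x\in I:W(x,y)=1\}$ has positive measure by \eqref{eqn:linear}. Since $\pi_0(y)\ge W(X_0,y)\chi(\pi_{-1},X_0)$, Jensen's inequality and \eqref{eqn:dual} give
$$\E[\pi_0(y)\pi_0(y')]\ge\rho_c^{-2}\int W(x,y)W(x,y')\bar V(x)^2\,dx.$$
So by (b), for a.e.~$y,y'\in J$, either $O(y)$ and $O(y')$ are disjoint, or the pairs $(\1_{O(y)},v(\cdot,y))$ and $(\1_{O(y')},v(\cdot,y'))$ coincide. This alternative is a closed condition on two points of the separable space $L^1\times L^1$. It therefore holds for any two points in the support of the law of $(\1_{O(y)},v(\cdot,y))$, with $y$ uniform on $J$.

A disjoint family of sets of positive measure is countable. Hence $J$ splits into countably many sets $J_k$ of positive measure on which $O(y)=I_k$ and $v(\cdot,y)=v_k$, and the $I_k$ are disjoint. By \eqref{eqn:core}, they cover $I$ because $w>0$, and there are at least two of them because $\bar w>0$.

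Suppose there are three or more. By (a) and \eqref{eqn:harmonic}, $V_j=v_k$ almost surely on $\{Y_j\in J_k\}$. Apply $V_0=V_1P_{Y_0}$ on the event $\{Y_0\in J_3,Y_1\in J_k\}$, for $k=1,2$. It shows that $v_3-v_k$ is constant on $I_1\cup I_2$. So $v_1-v_2$ is constant there too. But $v_1-v_2$ is negative on $I_1$ and positive on $I_2$. Thus there are exactly two classes, and $W$ is alternating by \eqref{eqn:core}.
\end{proof}

\begin{lemma} \label{lem:beta}
We have $\beta=0$ if and only if $W$ is a.e.~constant.
\end{lemma}

\begin{proof}
If $W$ is constant, then $\psi_j$ and $\vartheta_i$ are deterministic, so $\beta=0$. Conversely, let $\beta=0$. Then $\Theta(m)=m$, and \eqref{eqn:Psi} gives $|\Psi(n)-\rho_cn|\le C$ for all $n$, almost surely. The mean of $\Psi(n)$ given $Y_0=y_0,\dots,Y_{n-1}=y_{n-1}$ is
$$\Gamma_n(y_0,\dots,y_{n-1})=\sum_{j=0}^{n-1}\psi(\bar VP_{y_{n-1}}\cdots P_{y_{j+1}},y_j).$$
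This is a continuous function of the sections $W(\cdot,y_j)\in L^1$. So $|\Gamma_n-\rho_cn|\le C$ whenever all these sections lie in the support of the law of $W(\cdot,Y_0)$. In particular, $\Gamma_n(y,\dots,y)/n\to\rho_c$ for a.e.~$y$.

Now $\bar w(y)\Gamma_n(y,\dots,y)$ is the expected number of jumps in $n$ steps of the chain with kernel $P_y$ started from $\bar V$. The times between its jumps are i.i.d.~with mean $\int\nu_y(x)W(x,y)^{-1}dx$. If this mean were infinite, we would have $\Gamma_n(y,\dots,y)=o(n)$. So it is finite. Then $W(\cdot,y)>0$ a.e., and a first jump occurs almost surely. The elementary renewal theorem gives
$$\int\frac{1-W(x,y)}{W(x,y)}\,dx=\frac1{\rho_c}\qquad\text{for a.e. }y.$$
Next, \eqref{eqn:star} and the bound on $\Psi$ give $|\sum_{i\le m}\chi(\pi_{i-1},X_i)-m/\rho_c|\le C$. The same argument, with $Q$ in place of $P$, yields
$$\int\frac{W(x,y)}{1-W(x,y)}\,dy=\rho_c\qquad\text{for a.e. }x.$$
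Therefore $\iint\frac W{1-W}\cdot\iint\frac{1-W}W=1$. This is the case of equality in the Cauchy-Schwarz inequality, so $W$ is constant.
\end{proof}

We now deduce Theorem \ref{thm:main} from Theorem \ref{thm:process}, whose proof uses only Lemma \ref{lem:sigma} from this section. Take $N=\lceil2\rho_cn\rceil$ and $m_i=\lfloor\rho_cn+t_i\sqrt n\rfloor$. By Theorem \ref{thm:process}, Brownian scaling and continuity,
$$\frac{\Psi(h_{a_i}(m_i))-\Psi(n)}{\sqrt n}=t_i+\frac{\tau_1b_0(\rho_cn)-(\Psi(n)-\rho_cn)-\sigma L_{a_i}(\rho_cn)}{\sqrt n}+o(1)$$
in probability. The processes $b_0$, $\Psi$ and $(L_a)_{a\ge1}$ are independent. So the right sides converge jointly in law to $t_i-\beta\cN-\alpha\lambda_{a_i}$. These limits have no atoms, as $\alpha>0$ by Lemma \ref{lem:sigma}. Since $\Psi$ is non-decreasing, the event $F(m_i,n)\ge a_i$ holds when the left side is positive and fails when it is negative. Together with Lemma \ref{lem:beta}, this proves Theorem \ref{thm:main}.

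For Corollary \ref{cor:main}, write $\sqrt2\lambda_2=\xi_0+|\xi|$, where $(\xi_0,\xi)$ is a standard Gaussian vector in $\R\times\R^3$. Then $\PP(\alpha\lambda_2+\beta\cN\le0)=\PP(|\xi|\le\xi_0\tan\varphi)$. This is the normalised volume of a cap of angle $\varphi$ in the $3$-sphere, namely $\frac2\pi\int_0^\varphi\sin^2u\,du$. It increases strictly with $\varphi$, and $\varphi\ge\pi/4$ with equality exactly when $\beta=0$.

Finally, we verify \eqref{eqn:example}. In that example $V_j=1+u_js$, where $u_j=\frac{1-r^2}2u_{j+1}-r\,s(Y_j)$. So $\E u_j^2=4r^2/((1+r^2)(3-r^2))$. Since $\psi_j=1+r\,s(Y_j)u_{j+1}$, we get $\rho_c=1$ and $\tau_2^2=r^2\E u_0^2$. By symmetry, $\pi_i=1+u_i's$ with $\E(u_i')^2=\E u_0^2$. Also $\vartheta_i=1-r\,s(X_i)u'_{i-1}$, so $\tau_1=\tau_2$. Because $w=\bar w=\frac12$, the increments of $S$ are i.i.d.~under $\PP$, with mean $1$ and variance $2$. The case $a=1$ of Theorem \ref{thm:main} then gives $\alpha^2+\beta^2=2$.

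\section{Proof of Theorem \ref{thm:process}} \label{sec:process}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-N^c)$, for some $c>0$ and all large $N$. For deterministic $u\ge1$, we write $\xi\prec u$ if, for every $\delta>0$, $|\xi|\le N^\delta u$ w.o.p. These statements will be uniform in all indices, so we may take union bounds over polynomially many of them.

The variables $\xi$ below all satisfy a crude bound $\|\xi\|_p\le(pN)^C$ for $p\ge2$. For such variables, the inequalities of Cauchy-Schwarz and Markov give two facts.
\begin{itemize}
\item We have $\xi\prec u$ if and only if, for every $\delta>0$, there is a $C$ with $\|\xi\|_p\le Cp^CN^\delta u$ for all $p\ge2$. So, by Burkholder's inequality, a sum of $m\le2N$ martingale differences, each $\prec u$, is $\prec u\sqrt m$.
\item If an event $\Omega$ holds w.o.p., then w.o.p.~both $\PP^Y(\Omega^c)$ and $\E^Y[|\xi|;\Omega^c]$ are at most $\exp(-N^c)$.
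\end{itemize}

Set
$$A=\lfloor N^{1/1000}\rfloor,\qquad T=\lfloor N^{1/50}\rfloor,\qquad K=T^2.$$
Let $\ell$ be the least positive integer such that $\phi_i(j)-j\le\ell$ for all $1\le i\le2N$ and $0\le j\le3N^2\ell$. Then $\PP(\ell>x)\le CN^3x(1-\kappa)^x$ for integers $x\ge1$, so $\ell\prec1$. Up to time $2N$, every walk or level line started in $[0,N^2]$ has steps of size at most $\ell$.

We first show that distant walks are nearly uncorrelated.

\begin{lemma} \label{lem:window}
Let $S,S'$ be the walks started at time $s$ from rows $j,j'\ge0$, where $|j-j'|\ge\kappa K/4$. Let $\xi_i$ be the column vector with entries $\vartheta_i-1$, $\eta_i(S_{i-1})$ and $\eta_i(S'_{i-1})$. Then
$$\sum_{i=s+1}^{s+T}\xi_i\xi_i^{\top}-T\,\mathrm{diag}(\tau_1^2,\sigma^2,\sigma^2)\prec\sqrt T.$$
\end{lemma}

\begin{proof}
By stationarity, let $s=0$ and $j=0<j'$. The third entry of $\xi_i$ involves only rows $j'$ and above. In computing the second entry, resample $(Y,U)$ in those rows. W.o.p.~$S_T\le\kappa K/8$, so $S$ is unchanged up to time $T$. By \eqref{eqn:local}, the second entry then changes by at most $e^{-cK}$ w.o.p. We may therefore assume that $S$ and $S'$ both start from row $0$, share $X$, and use independent copies $(Y,U)$ and $(Y',U')$.

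Let $\cG_i$ be generated by $(X_l)_{l\le i}$, the two walks up to time $i$, and the labels $(Y_l)_{l\le S_i}$ and $(Y'_l)_{l\le S_i'}$. Let $\zeta_i$ be a fixed entry of $\xi_i\xi_i^\top$. The steps have uniformly geometric tails, so
$$\E[\zeta_i\mid\cG_{i-1}]=H(\pi_{i-1},Y_{S_{i-1}},Y'_{S'_{i-1}}),$$
where $H$ is bounded and is Lipschitz in its first argument for the $L^1$ norm.

Let $1\le r\le i$. Given $X$ and $\cG_{i-r}$, the two labels in this formula are independent. By Lemma \ref{lem:forget}, their conditional laws and $\pi_{i-1}$ are all within $Ce^{-cr}$, in mean, of $\1Q_{X_{i-r+1}}\cdots Q_{X_{i-1}}$. This last density is independent of $\cG_{i-r}$. Hence
\begin{equation} \label{eqn:mixing}
\E\big|\E[\zeta_i\mid\cG_{i-r}]-\bar\zeta\big|\le Ce^{-cr},\qquad\bar\zeta=\E\iint H(\pi_0,y,y')\pi_0(y)\pi_0(y')\,dy\,dy'.
\end{equation}
If the two starting labels are drawn independently from $\pi_0$, then the last two entries of $\xi_1$ are independent given $X$, and they are centred given $X$ by \eqref{eqn:star}. The first entry is a function of $X$. So $\bar\zeta$ is the corresponding entry of $\mathrm{diag}(\tau_1^2,\sigma^2,\sigma^2)$.

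Take $r=\lceil N^\delta\rceil$ for a small $\delta>0$. Each step of a walk is non-zero with conditional probability at least $\kappa$. So w.o.p.~both walks rise by at least $\kappa r/2$ between times $i$ and $i+r$. Replace each $\psi_l$ in $\zeta_i$ by $\psi_l^{(\lfloor\kappa r/2\rfloor)}$, and set the result to zero if this rise fails or if its modulus exceeds $r$. This defines a $\cG_{i+r}$-measurable variable $\hat\zeta_i$ with $|\hat\zeta_i|\le r$. By \eqref{eqn:local}, $\E|\zeta_i-\hat\zeta_i|\le\exp(-N^c)$ for $i\le T$.

Along each residue class modulo $2r$, the variables $\hat\zeta_i-\E[\hat\zeta_i\mid\cG_{i-r}]$, $r\le i\le T$, are martingale differences bounded by $2r$. By Azuma's inequality, their sum has modulus at most $r^2\sqrt T$ w.o.p. Add up the classes, use \eqref{eqn:mixing}, and bound the terms with $i<r$ trivially. This gives $|\sum_{i\le T}\zeta_i-T\bar\zeta|\le Cr^3\sqrt T$ w.o.p.
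\end{proof}

Lemma \ref{lem:window} says nothing about nearby walks, which may move in parallel. The next lemma uses monotonicity to show that a single skipped column can nevertheless produce a large gap. Write $h_a^j$ for the level lines started from row $j$ at time $0$.

\begin{lemma} \label{lem:gain}
W.o.p., for all $0\le j\le N^2$,
$$\gamma(j):=\E^Y\big[\Psi(h_1^j(K^{10}))-\Psi(h_2^j(K^{10}))\big]\ge K/2.$$
\end{lemma}

\begin{proof}
By stationarity, it is enough to treat $j=0$. All bounds below on $\PP^Y$ and $\E^Y$ hold w.o.p. For $t\ge K$, let
$$D(t)=\Psi(\phi_{0,t}(0))-\Psi(\phi_{K,t}(0)).$$
By \eqref{eqn:harmonic}, $D$ is a non-negative $\PP^Y$-martingale with mean $K$. Let $\theta$ be the first time in $\{K,K+T,K+2T,\dots\}$ at which $D\notin(K/4,K^2)$, or $K+K^6$ if that is smaller. Then $D(\theta)\le K^2+K\ell/\kappa$, so $\E^YD(\theta)^2\le2K^4$.

When $D>K/4$, the two walks are at least $\kappa K/4$ rows apart. Apply Lemma \ref{lem:window} with a union bound over starting times and rows, and recall that $\sigma>0$ by Lemma \ref{lem:sigma}. W.o.p., the squared increments of $D$ sum to at least $\sigma^2T$ over each of the successive intervals of length $T$ in $[K,\theta]$. Their expected total is at most $\E^YD(\theta)^2$. It follows that $\PP^Y(\theta=K+K^6)\le3/(\sigma^2K^2)$. Optional stopping and the Cauchy-Schwarz inequality give
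$$K=\E^YD(\theta)\le\frac K4+\frac3{\sigma^2}+\big(2K^4\,\PP^Y(D(\theta)\ge K^2)\big)^{1/2}.$$
Therefore $\PP^Y(D(\theta)\ge K^2)\ge1/(8K^2)$.

We have $D(t)=\sum_{l=1}^K[\Psi(\phi_{l-1,t}(0))-\Psi(\phi_{l,t}(0))]$. The $K$ summands have the same $\PP^Y$-law as processes, up to a shift of time. If $D$ reaches $K^2$, one of them reaches $K$. Hence
\begin{equation} \label{eqn:oneskip}
\PP^Y\Big(\max_{1\le t\le2K^6}\big[\Psi(\phi_{0,t}(j))-\Psi(\phi_{1,t}(j))\big]\ge K\Big)\ge\frac1{8K^3}
\end{equation}
for $j=0$. By stationarity, w.o.p.~this holds for all $0\le j\le N^2$.

Take $\lfloor K^4/2\rfloor$ consecutive intervals of length $2K^6$ in $[0,K^{10}]$. If one of them starts at time $s$ and $j=h_1(s)$, then $h_1(t)=\phi_{s,t}(j)$ and $h_2(t)\le\phi_{s+1,t}(j)$ for $t>s$. Applying \eqref{eqn:oneskip} in each interval in turn,
$$\PP^Y\Big(\max_{t\le K^{10}}[\Psi(h_1(t))-\Psi(h_2(t))]<K\Big)\le\Big(1-\frac1{8K^3}\Big)^{\lfloor K^4/2\rfloor}+\PP^Y(h_1(K^{10})>N^2)\le\frac12.$$
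By \eqref{eqn:recursion} and \eqref{eqn:harmonic}, $\Psi(h_1)-\Psi(h_2)$ is a non-negative submartingale. Doob's maximal inequality gives $\gamma(0)\ge K/2$.
\end{proof}

We turn to the level lines. Put $M_0(m)=\Theta(m)-m$ and, for $1\le a\le A$,
$$Z_a(m)=\Theta(m)-\Psi(h_a(m)),\qquad M_a(m)=\sum_{i=1}^m\eta_i(h_a(i-1)),\qquad R_a=Z_a-M_a.$$
The $M_a$ are $(\cF_i)$-martingales with increments $\prec1$. By \eqref{eqn:recursion}, $R_1=0$ and, for $a\ge2$,
$$R_a(i)=\max\{R_a(i-1),\ \Theta(i)-\Psi(h_{a-1}(i-1))-M_a(i)\}.$$
So $R_a$ is non-decreasing. Since $\Theta(i)-\Psi(h_{a-1}(i-1))$ is within $\ell/\kappa$ of $Z_{a-1}(i)$, we also get
\begin{equation} \label{eqn:skorokhod}
\Big|Z_a(m)-\max_{0\le i\le m}[Z_{a-1}(i)+M_a(m)-M_a(i)]\Big|\le\ell/\kappa,\qquad m\le2N.
\end{equation}
Iterating in $a$ shows that $R_a(2N)\prec A\sqrt N$.

\begin{lemma} \label{lem:close}
The number of times $0\le i\le N$ at which $\Psi(h_a(i))-\Psi(h_{a+1}(i))<K/4$ for some $1\le a<A$ is $\prec A^2K^9\sqrt N$.
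\end{lemma}

\begin{proof}
Fix $a$ and let $\Delta_i=R_{a+1}(i+K^{10})-R_{a+1}(i)\ge0$. After time $i$, the line $h_{a+1}$ lies weakly below the second level line started from row $h_a(i)$ at time $i$. Therefore
$$\E[\Psi(h_{a+1}(i+K^{10}))\mid\cF_i]\le\Psi(h_a(i))+K^{10}-\gamma(h_a(i)).$$
As $M_0$ and $M_{a+1}$ are martingales, it follows that
$$\E[\Delta_i\mid\cF_i]\ge\gamma(h_a(i))-\big[\Psi(h_a(i))-\Psi(h_{a+1}(i))\big].$$
By Lemma \ref{lem:gain}, w.o.p.~the right side is at least $K/4$ at all times $i\le N$ at which the bracket is less than $K/4$. On the other hand, the dual form of Doob's $L^p$ inequality gives
$$\Big\|\sum_{i=0}^N\E[\Delta_i\mid\cF_i]\Big\|_p\le p\,\Big\|\sum_{i=0}^N\Delta_i\Big\|_p\le pK^{10}\|R_{a+1}(2N)\|_p.$$
So the number of such times is $\prec AK^9\sqrt N$. Now sum over $a$.
\end{proof}

Cut $[0,N]$ into intervals of length $T$. Consider an interval whose initial time is not counted in Lemma \ref{lem:close}. At that time the lines $h_1,\dots,h_A$ are at least $\kappa K/4$ rows apart, which exceeds $T\ell$ w.o.p. By \eqref{eqn:recursion}, they then move as walks throughout the interval, and Lemma \ref{lem:window} applies. Every other interval, and an incomplete final one, contributes $\prec T$ to the sum below. With $\Sigma=\mathrm{diag}(\tau_1^2,\sigma^2,\dots,\sigma^2)$ and $\Delta M_a(i)=M_a(i)-M_a(i-1)$, we conclude that
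\begin{equation} \label{eqn:bracket}
\sum_{i=1}^m\Delta M_a(i)\Delta M_{a'}(i)-m\Sigma_{a,a'}\prec\frac N{\sqrt T}+TA^2K^9\sqrt N\le CN^{0.99}
\end{equation}
for all $m\le N$ and $0\le a,a'\le A$.

Next we couple $M=(M_0,\dots,M_A)$ with a Brownian motion. Realise $(X_i,U_{i,\cdot})$, for $i\ge1$, as a function of the increment over $[i-1,i]$ of an auxiliary Brownian motion independent of $\cF_0$. Let $\mathcal H_t$ be the filtration generated by this motion and $\cF_0$. Then $M(t)=\E[M(N)\mid\mathcal H_t]$ extends $M$ to a continuous martingale.

By the Doob and Burkholder-Davis-Gundy inequalities, $M_a$ and $\langle M_a\rangle$ vary by $\prec1$ on unit intervals. The difference between $\langle M_a,M_{a'}\rangle_m$ and the sum in \eqref{eqn:bracket} is thus a martingale with increments $\prec1$. So, in operator norm,
$$\sup_{t\le N}\|\langle M\rangle_t-t\Sigma\|\prec AN^{0.99}\le N^{0.991}.$$
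Let $\mathsf E=N^{0.9912}$, and stop $M$ when this norm reaches $\mathsf E$. W.o.p.~it is not stopped.

Divide $[0,N]$ into $k=\lceil(N/\mathsf E)^{1/2}\rceil$ equal intervals. Let $D_l$ and $\Gamma_l$ be the increments of the stopped martingale and of its bracket over the $l$-th interval. Then $\Gamma_l\le\Sigma':=(N/k)\Sigma+2\mathsf E\,\mathrm{Id}$. If $M$ is not stopped, then also $\Sigma'-\Gamma_l\le4\mathsf E\,\mathrm{Id}$. With new independent standard Gaussian vectors $g_l$, put
$$G_l=D_l+(\Sigma'-\Gamma_l)^{1/2}g_l.$$
For $z\in\R^{A+1}$, the variable $\exp(\mathbf iz\cdot D_l+\frac12z\cdot\Gamma_lz)$ is the final value of a bounded exponential martingale. So the conditional mean of $e^{\mathbf iz\cdot G_l}$, given the past at the start of the $l$-th interval, is $e^{-z\cdot\Sigma'z/2}$. Hence the $G_l$ are i.i.d.~Gaussian vectors with covariance $\Sigma'$, independent of $Y$. Filling in with independent bridges gives a standard Brownian motion $b=(b_0,\dots,b_A)$, independent of $Y$, such that $(k\Sigma'/N)^{1/2}b$ has increments $G_l$. The remaining $b_a$ are chosen independently.

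In each coordinate, the partial sums of $G_l-D_l$ are $\prec\sqrt{\mathsf Ek}$. Replacing $(k\Sigma'/N)^{1/2}$ by $\Sigma^{1/2}$ causes an error of the same order. Within each interval, $M_a$ and $b_a$ vary by $\prec\sqrt{N/k}$. Altogether,
$$\sup_{t\le N}\big|M_a(\lfloor t\rfloor)-\Sigma_{a,a}^{1/2}\,b_a(t)\big|\prec(\mathsf EN)^{1/4}=N^{0.4978},\qquad0\le a\le A.$$
The case $a=0$ is the first bound of the theorem. For the second, let $e_a=\sup_{t\le N}|Z_a(\lfloor t\rfloor)-\sigma L_a(t)|$ and $e_0=0$. Comparing \eqref{eqn:skorokhod} with \eqref{eqn:BLPP} gives
$$e_a\le e_{a-1}+2\sup_{t\le N}|M_a(\lfloor t\rfloor)-\sigma b_a(t)|+\ell/\kappa.$$
So $e_a\prec AN^{0.4978}\le N^{0.4988}$ for $a\le A$. This proves Theorem \ref{thm:process}.

To prove Corollary \ref{cor:TW}, take $N=\lceil2\rho_cn\rceil$ and let
$$\tilde t=\frac{m+\tau_1b_0(m)-\Psi(n)}{\sigma\sqrt m}.$$
This variable is independent of $(L_a)_{a\ge1}$, and $|\tilde t-\hat t|\le Cn^{-0.001}$ w.o.p. Also $\alpha\tilde t-t$ converges in law to $\beta\cN$. Put $a=\lceil(\tilde t/2)^2-\xi(t/2\alpha)^{2/3}\rceil$. In probability, $a/t^2\to1/(4\alpha^2)$ and $a^{1/6}(\tilde t-2\sqrt a)\to\xi$. In particular, $1\le a\le A$ with probability tending to one.

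By Theorem \ref{thm:process}, outside an event of vanishing probability, $\{F(m,n)\ge a\}$ lies between the two events $\{L_a(m)/\sqrt m\le\tilde t\pm Cn^{-0.001}\}$. We have $a^{1/6}n^{-0.001}\to0$ in probability. Conditioning on $\tilde t$ therefore gives $\PP(F(m,n)\ge a)\to F_2(\xi)$. Since $\tilde t^2-\hat t^2\to0$ in probability, the second claim of the corollary follows. It implies that $(F(m,n)-(\tilde t/2)^2)/t\to0$ in probability, which gives the first claim.

\section{Proof of Theorem \ref{thm:shape}} \label{sec:shape}

The array \eqref{eqn:model} is ergodic under any shift $(m,n)$ with $m,n\ge1$. So Kingman's theorem shows that $\mu(\rho)$ exists almost surely and is deterministic for rational $\rho>0$, with $\mu(m/n)\le\E F(m,n)/n$. Since $0\le F(m+1,n)-F(m,n)\le1$, the limit exists for all $\rho\ge 0$ and is non-decreasing.

We begin with part (i). For small $\eps>0$, set
$$N=\lceil\eps^{-2-1/1000}\rceil,\qquad a_0=\eps^2N\sim N^{1/2001},$$
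and keep the notation $A$ and $\prec$ of Section \ref{sec:process}. Combining Theorem \ref{thm:process}, the tail bound \eqref{eqn:GUEtail}, and Azuma's inequality for the sum in \eqref{eqn:Psi}, we obtain
\begin{equation} \label{eqn:block}
N-\rho_ch_a(N)-2\sigma\sqrt{aN}\prec\sqrt N,\qquad1\le a\le A.
\end{equation}

For the upper bound, fix $\delta>0$. Let $n=\lfloor N/(\rho_c+\eps)\rfloor$ and $a=\lceil(1+\delta)a_0/(4\sigma^2\rho_c^2)\rceil$. Then $N-\rho_cn\sim\sqrt{a_0N}/\rho_c$, so \eqref{eqn:block} shows that $h_a(N)\le n$ w.o.p. Hence
$$\mu(\rho_c+\eps)\le\frac{\E F(N,n)}n\le\frac{a+1}n\sim(1+\delta)\frac{\eps^2}{4\alpha^2}.$$
By monotonicity, this also shows that $\mu=0$ on $[0,\rho_c]$.

For the lower bound we cut a long path into blocks of $N$ columns. Let $u=2\alpha^2/\eps$, which is of order $\sqrt{N/a_0}$, and define
$$\xi=\max_{0\le a\le N}\big(N-\rho_ch_{a+1}(N)-ua-\sigma^2N/u\big)_+.$$

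\begin{lemma} \label{lem:expmoment}
Let $z=(\log N)^2/\sqrt{a_0N}$. Then $\E e^{z\xi}\le2$ for all small $\eps$.
\end{lemma}

\begin{proof}
Under $\PP$, the labels $Y_{S_i}$ form a Markov chain with kernel $\bar Q$, which is uniformly ergodic by Lemma \ref{lem:forget}. The conditional mean of the next step of $S$ is a bounded function of the label, with stationary average $1/\rho_c$ by \eqref{eqn:dual}. Solving the Poisson equation as for \eqref{eqn:Psi}, we see that $S_m-m/\rho_c$ is within $C$ of a martingale whose increments have uniformly exponential conditional tails. Chernoff's bound gives $\PP(m-\rho_cS_m\ge x)\le Ce^{-cx^2/N}$ for $m\le N$ and $0\le x\le N$. For $x>N$ the event is empty.

Now $h_{a+1}(N)$ is the minimum, over at most $N^a$ choices of $a$ skipped columns, of variables distributed as $S_{N-a}$. Therefore
\begin{equation} \label{eqn:crude}
\PP\big(N-\rho_ch_{a+1}(N)\ge ua+x\big)\le CN^a\exp\Big(-c\Big(\frac a{\sqrt{a_0}}+\frac x{\sqrt N}\Big)^2\Big),\qquad x\ge0.
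\end{equation}
Since $A/a_0$ grows as a power of $N$, w.o.p.~the terms with $a\ge A$ do not contribute to $\xi$. For $a<A$, use \eqref{eqn:block} and the inequality $2\sigma\sqrt{(a+1)N}\le u(a+1)+\sigma^2N/u$. This shows that $\xi\prec\sqrt N$, so $z\xi\le\frac12$ w.o.p.

Let $x_0=\sqrt{a_0N}(\log N)^2$. As $zx_0=(\log N)^4$, the event $\{\frac12<z\xi\le zx_0\}$ contributes $o(1)$ to $\E e^{z\xi}$. For $x\ge x_0$, the cross term in \eqref{eqn:crude} absorbs the factor $N^a$. Summing over $a$ gives $\PP(\xi>x)\le Ce^{-cx^2/N}\le Ce^{-ca_0zx}$. So the event $\{\xi>x_0\}$ also contributes $o(1)$.
\end{proof}

For $j\le j'$, let $F^{(k)}(j,j')$ be the passage time from $((k-1)N,j)$ to $(kN,j')$, and let
$$\xi_k(j,j')=\big(N-\rho_c(j'-j)-uF^{(k)}(j,j')-\sigma^2N/u\big)_+.$$
This variable is stochastically dominated by $\xi$. If $\xi_k(j,j)>0$, then row $j$ has fewer than $N/u$ ones in block $k$. By \eqref{eqn:A}, that event has $\PP^Y$-probability at most $e^{-cN}$ for every $Y$. As $\xi_k\le N$ and $z\to0$, we get $\E^Ye^{z\xi_k(j,j)}\le2$.

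Fix a small $\eps$. Let $L$ be a large integer and $n=\lceil LN/(\rho_c+\eps)\rceil$. Consider a sequence $0=j_0\le j_1\le\dots\le j_L=n$. The variables $\xi_k=\xi_k(j_{k-1},j_k)$ are independent given $Y$, and $\E^Ye^{z\xi_k/2}$ depends only on the labels of rows $j_{k-1},\dots,j_k$. It is at most $\sqrt2$ when $j_{k-1}=j_k$. List the other blocks in order. Those in odd positions use disjoint rows, and so do those in even positions. The Cauchy-Schwarz inequality and Lemma \ref{lem:expmoment} give
$$\E\exp\Big(\frac z2\sum_{k=1}^L\xi_k\Big)\le2^{L/2}.$$
There are at most $\binom{n+L}L\le(CN)^L$ sequences. So, with probability tending to one as $L\to\infty$, all of them satisfy $\sum_k\xi_k\le4L(\log N)/z=4\eps LN/\log N$.

For one of these sequences, $F(LN,n)=\sum_kF^{(k)}(j_{k-1},j_k)$. Consequently,
$$uF(LN,n)\ge LN-\rho_cn-\frac{\sigma^2LN}u-\frac{4\eps LN}{\log N}.$$
Divide by $n$ and let $L\to\infty$. Since $\sigma^2\rho_c/u=\eps/2$, we find that $u\mu(\rho_c+\eps)\ge\eps/2-o(\eps)$ as $\eps\to0$. This is the required lower bound, and part (i) is proved.

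It remains to prove part (ii). Form a word from $X_1,\dots,X_m$ by writing $k$ for each label in $I_k$, $k=1,2$, and omitting the other labels. Let $\mathsf R(m)$ be its number of runs, that is, of maximal constant blocks. Define $\mathsf R'(n)$ in the same way from $Y_0,\dots,Y_n$ and $J_1,J_2$.

Suppose a path has cost $a$. Deleting the columns in which it pays removes at most $2a$ runs from the column word. The path matches the remaining letters with equal letters of the row word, in weakly increasing order. So $\mathsf R(m)-2a\le\mathsf R'(n)$.

Conversely, start a walk from the first row with label in $J_1\cup J_2$. It does not move in the omitted columns, and it advances by at most one run of the row word for each run of the column word. So $F(m,n)=0$ if $\mathsf R(m)<\mathsf R'(n)$. Skipping the middle letters of $a$ disjoint occurrences of $121$ removes $2a$ runs, at a cost of at most $a$. With probability tending to one as $m\to\infty$, the column word contains at least $cm$ disjoint occurrences. On this event,
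\begin{equation} \label{eqn:runs}
\big|F(m,n)-\tfrac12(\mathsf R(m)-\mathsf R'(n))_+\big|\le1\qquad\text{whenever }\mathsf R(m)-\mathsf R'(n)\le cm.
\end{equation}

The processes $\mathsf R$ and $\mathsf R'$ are independent alternating renewal processes with non-degenerate geometric waiting times. They satisfy laws of large numbers with rates
$$r=\frac{2|I_1||I_2|}{|I_1|+|I_2|},\qquad r'=\frac{2|J_1||J_2|}{|J_1|+|J_2|},$$
and central limit theorems with positive variances. Part (ii) now follows from \eqref{eqn:runs}, with $\rho_*=r'/r$ and $c_*=r/2$.

\end{document}
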